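\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\supp}{supp}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Anchored Hidden Markov Models\\without Positivity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}
We study a finite Markov chain observed through anchored sensors, one of which is selected at each step as a function of the information state. Zhao proved that the information state converges to an invariant law if the transition matrix is positive and the restricted information chain is irreducible and aperiodic. He conjectured that positivity can be replaced by ergodicity. We disprove this, and give a finite test that determines exactly the ergodic matrices to which his theorem extends. One positive row is enough. In contrast, every ergodic matrix with zero diagonal admits sensors and a policy that meet the other hypotheses but have no invariant law. With three states, the expected entropy can fail to converge even in Ces\`aro mean. In a model with 128 states, this happens under the greedy policy with a specified rule for ties.

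\section{Introduction}
A sensor for a hidden Markov chain is anchored if one of its outputs identifies the hidden state. When all transition probabilities are positive, such an output has a fixed minimum chance of appearing at every step, whichever anchored sensor is selected. The information state then returns quickly to a finite set. This is the mechanism behind the convergence theorem of Zhao \cite[Theorem 2.24]{zhao}.

That theorem also assumes that the information chain, restricted to the states reachable from certainty, is irreducible and aperiodic. We call a policy with this property \emph{regular}. Zhao conjectured that the theorem remains true for every ergodic transition matrix \cite[Conjecture 2.25]{zhao}. He also suggested that Ces\`aro means of the expected entropy might converge when the information state does not.

For an ergodic transition matrix $T$, we prove the following.
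\begin{itemize}
\item Zhao's conclusion holds for all anchored sensors, regular policies and initial laws if and only if $T$ lacks a finite structure that we call a \emph{weak refuge}. If the initial state must be reachable from certainty, the exact obstruction is a \emph{refuge}, which also involves the $2\times2$ minors of $T$ (Theorem \ref{thm:main}).
\item For such initial states there is no intermediate case. Without a refuge, convergence is always geometric. With one, some anchored sensors and regular policy have no invariant probability measure.
\item The theorem extends to every $T$ with a positive row, and to no $T$ with zero diagonal. So on $n\ge3$ states it tolerates any $n-1$ zero entries, but can fail with $n$.
\item For suitable anchored sensors and a regular policy, the expected entropy has no Ces\`aro limit from any initial law. This occurs for a three-state chain, and for every random walk on a connected, non-bipartite simple graph that is not complete.
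\item In an explicit anchored model, the greedy policy with a specified rule for ties is regular, and its expected entropy has no Ces\`aro limit when started from certainty (Theorem \ref{thm:greedy}).
\end{itemize}

\subsection{Motivation}
Limiting expected entropy is the criterion by which \cite{zhao} compares policies, and a closely related criterion is used in \cite{rezaeian}. One therefore needs to know when it exists. Positivity is a restrictive assumption here, since it excludes any target that cannot reach every site in one step.

The conjecture has a natural basis. With a single anchored sensor, the identifying output gives an update matrix of rank one. The filter then converges in distribution for every ergodic $T$, by the theorem of Kochman and Reeds \cite{kochman}. The failures found below are thus caused by the selection of sensors: each sensor, used alone, would give convergence.

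\subsection{Past Work}
For one sensor, the problem goes back to Blackwell \cite{blackwell}. Kaijser \cite{kaijser} showed that ergodicity of the hidden chain does not force the filter to have a unique invariant law. Kochman and Reeds gave a sufficient condition in terms of rank-one limits of matrix products, and Chigansky and van Handel \cite{chigansky} proved it necessary. In that setting an invariant law always exists. Under a policy, existence is itself at issue.

For controlled filters, Platzman \cite{platzman} and Chatterjee, Lurie, Saona and Ziliotto \cite{chatterjee} give forgetting or resetting conditions under which long-run optimal values behave well. The closest work to our test is that of Belly et al.\ \cite{belly}. They use supports of beliefs to decide whether a given model reveals its state infinitely often under every strategy. Weak refuges are also defined through supports. However, our question ranges over all anchored sensors and concerns invariant laws, and Example \ref{eg:six} shows that supports alone do not answer it.

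Our convergence proof ends with the regeneration argument of \cite{zhao}, in Doeblin's form. The use of rank one comes from \cite{kaijser,kochman}. The lengthening cycles in Section \ref{sec:greedy} imitate Shapley's example for fictitious play \cite{shapley}.

\section{Analytic Results}
\subsection{Definitions}
Throughout, $T$ is an ergodic (irreducible and aperiodic) transition matrix on $S=\{1,\ldots,n\}$, with $n\ge2$. Vectors are rows. For a nonzero $u\ge0$, let $|u|$ be the sum of its entries and $[u]=u/|u|\in\cP(S)$. The point masses $\delta_x\in\cP(S)$ are called \textbf{certain states}.

\begin{definition}
A \textbf{sensor}, or observation process, is a stochastic matrix $M^{(i)}$ from $S$ to a finite set of outputs. It is \textbf{anchored} if some output $y_i$ has positive probability in exactly one state $x_i$. An \textbf{anchored family} is a finite set of anchored sensors. The \textbf{perfect sensor} outputs the hidden state.
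\end{definition}

\begin{definition}
A \textbf{policy} is a Borel map $g$ from $\cP(S)$ to the sensors. Put $A_{i,y}=T\operatorname{diag}\big(M^{(i)}_{x,y}\big)_{x\in S}$. The \textbf{information state} $Z_t$ is the Markov chain that moves from $z$ to $[zA_{g(z),y}]$ with probability $|zA_{g(z),y}|$.
\end{definition}

Thus $Z_t$ is the posterior law of the hidden state $X_t$ given $Z_0$ and the outputs $Y_1,\ldots,Y_t$. We write $\mu_t$ for the law of $Z_t$, allowing any $\mu_0$ as in \cite{zhao}. With $H$ denoting entropy and $h$ binary entropy, set
\[\bar H_t=\frac1t\sum_{s=1}^t\E H(Z_s).\]
Logarithms are natural until Section \ref{sec:greedy}.

\begin{definition}
Let $R$ be the countable set of information states reachable under $g$ from certain states, including the certain states themselves. The policy is \textbf{regular} if the chain restricted to $R$ is irreducible and aperiodic.
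\end{definition}

The definition of orbits in \cite{zhao} does not display the policy. We take orbits under the policy, as is done in Sections 2.3 and 3.2 there.

The remaining definitions involve only $T$. For $F\subseteq S$, let
\[N(F)=\{x':T_{xx'}>0\text{ for some }x\in F\},\]
and write $N(x)$ for $N(\{x\})$. A \textbf{pair} is a two-element subset of $S$. A pair $Q$ is \textbf{linked} from a pair $P$ if the minor $\det T[P,Q]$, with rows $P$ and columns $Q$, is nonzero. It is \textbf{weakly linked} from $P$ if $Q\subseteq N(P)$. Linked pairs are weakly linked.

\begin{definition}
A \textbf{position} $c=(F,\cQ)$ consists of a nonempty $F\subseteq S$ with $N(F)\ne S$, and a nonempty set $\cQ$ of pairs that each meet $F$. There is a \textbf{move} between positions, $(F,\cQ)\to(F',\cQ')$, if
\begin{enumerate}
\item $F'\subseteq N(F)$; and
\item each $Q\in\cQ'$ satisfies $Q\cap N(F)\subseteq F'$ and is linked from a pair in $\cQ$.
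\end{enumerate}
A \textbf{refuge} is a nonempty set $\cC$ of positions such that, for every $(F,\cQ)\in\cC$ and $x\in N(F)$, there is a move to some $(F',\cQ')\in\cC$ with $x\in F'$. A \textbf{weak refuge} is defined in the same way using weak links.
\end{definition}

One should think of $F$ as carrying almost all of the posterior mass. The condition $N(F)\ne S$ leaves room for an anchor that is rarely observed. Weak links preserve some uncertainty, while links preserve dependence on the distant past.

\begin{definition}
The matrix $T$ has \textbf{type I} if it has no weak refuge, \textbf{type II} if it has a weak refuge but no refuge, and \textbf{type III} if it has a refuge.
\end{definition}

The type is found by a finite procedure. Start with all positions, and repeatedly delete any position that lacks a required move to a remaining one. A refuge exists exactly when something survives, and likewise for weak refuges.

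\begin{definition}
A refuge $\cC$ is \textbf{forking} if, for every $c_0=(F_0,\cQ_0)\in\cC$ and $x_0\in F_0$, there are moves $c_0\to\cdots\to c_k$ in $\cC$, with $k\ge1$, and states $x_j\in F_j\cap N(x_{j-1})$ for $1\le j\le k$, such that $F_k\cap N(x_{k-1})$ has at least two elements.
\end{definition}

Finally, for $P=\{x<x'\}$, put $(u\wedge v)(P)=u_xv_{x'}-u_{x'}v_x$. If $D=\operatorname{diag}(d_x)$ and $d_P=d_xd_{x'}$, then
\begin{equation}\label{eq:cb}
\begin{split}
(uD\wedge vD)(Q)&=d_Q\,(u\wedge v)(Q),\\
(uT\wedge vT)(Q)&=\sum_P(u\wedge v)(P)\det T[P,Q].
\end{split}
\end{equation}
The second identity is the Cauchy--Binet formula.

\subsection{Convergence}
We first show that any way of postponing regeneration for arbitrarily long times produces a refuge or a weak refuge.

\begin{lemma}\label{lem:regen}
Fix an anchored family. In each case below, there is an integer $L$ such that the stated event has probability at least $1/L$, under every policy and from every initial state.
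\begin{enumerate}
\item[(a)] If $T$ has no weak refuge: one of $Z_0,\ldots,Z_L$ is certain.
\item[(b)] If $T$ has no refuge: $A_{g(Z_0),Y_1}\cdots A_{g(Z_{L-1}),Y_L}$ has rank one.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the assertion fails for every $L$, with policy $g_L$ and initial state $z_L$. These determine a map $\sigma_L$ from finite output words to the next sensor, defined arbitrarily on words of probability zero. Pass to a subsequence along which $z_L\to z$, the support of $z_L$ is constant, and $\sigma_L$ converges pointwise to some $\sigma$.

Let $A_w$ be the product of the update matrices along a word $w$ under $\sigma$. Call $w$ \emph{live} if $zA_w\ne0$, and then put $F_w=\supp(zA_w)$. The empty word is live. The probability of a live word in the $L$th model tends to $|zA_w|>0$, so it eventually exceeds $1/L$.

In case (a), it follows that $W_w=\supp(z_LA_w)$ has at least two elements. This set contains $F_w$ and does not depend on $L$. Let $\cQ_w$ consist of the pairs in $W_w$ that meet $F_w$.

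In case (b), it follows that $A_w$ has rank at least two. The vectors $v$ with $zA_w\wedge vA_w=0$ therefore form a proper subspace. Choose one $v$ outside these countably many subspaces, and let $\cQ_w$ consist of the pairs on which $zA_w\wedge vA_w$ is nonzero. Each of them meets $F_w$.

Now let $w$ be live and $i=\sigma(w)$. The matrix $A_{i,y_i}$ has only one nonzero column, so in either case $wy_i$ is not live. Hence $x_i\notin N(F_w)$, and $c_w=(F_w,\cQ_w)$ is a position.

Given $x\in N(F_w)$, choose $y$ with $M^{(i)}_{x,y}>0$, and let $W$ be the set of states in which $y$ is possible. Then $wy$ is live and $x\in F_{wy}=N(F_w)\cap W$. Every $Q\in\cQ_{wy}$ lies in $W$, so $Q\cap N(F_w)\subseteq F_{wy}$.

In case (b), $Q$ is linked from a pair in $\cQ_w$ by \eqref{eq:cb}. In case (a), one element of $Q$ has a predecessor in $F_w$ and the other has a predecessor in $W_w$. Some pair in $\cQ_w$ contains both predecessors, so $Q$ is weakly linked from it. The positions $c_w$ thus form a weak refuge in case (a) and a refuge in case (b), which is a contradiction.
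\end{proof}

\begin{proposition}\label{prop:conv}
Let $T$ have type I or II, and fix an anchored family and a policy.
\begin{enumerate}
\item[(a)] There is $d\ge1$ such that $\mu_{td+s}$ converges in total variation as $t\to\infty$, for every $\mu_0$ and $s\ge0$.
\item[(b)] If the policy is regular, there are an invariant probability measure $\mu_\infty$ on $R$ and constants $C$ and $\lambda<1$ such that
\[\|\mu_t-\mu_\infty\|_{TV}\le C\lambda^t\]
whenever $\mu_0(R)=1$. In type I this holds for every $\mu_0$.
\end{enumerate}
\end{proposition}
\begin{proof}
In type I, let $\Gamma$ be the set of certain states. In type II, let it be the set of normalised nonzero rows of the rank-one products of $L$ update matrices. By Lemma \ref{lem:regen}, the finite set $\Gamma$ is hit within $L$ steps with probability at least $1/L$ from every state.

The hitting time of $\Gamma$ therefore has uniformly bounded mean. The chain watched on $\Gamma$ is finite, so it almost surely reaches one of its recurrent states, and these are positive recurrent for $Z_t$. Thus $Z_t$ is absorbed into one of finitely many countable positive recurrent classes. Taking $d$ to be a common multiple of their periods, the convergence theorem for countable chains gives (a).

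For (b), regularity gives $k$ such that $\delta_1$ can be reached in exactly $j$ steps from every point of $\Gamma\cap R$, for every $j\ge k$. Hence $\P(Z_{k+L}=\delta_1\mid Z_0=z)$ is bounded away from zero over $z\in R$. In type I we have $\Gamma\subseteq R$, so the bound holds over all $z$. This is Doeblin's condition, which gives (b).
\end{proof}

\subsection{Divergence}
We now turn a refuge or weak refuge $\cC$ into sensors. For a move from $c=(F,\cQ)$ to $c'=(F',\cQ')$ in $\cC$, put
\[W(c,c')=F'\cup\big(S\setminus N(F)\big).\]
This set contains every pair in $\cQ'$, and meets $N(F)$ in $F'$.

The \textbf{base sensor} of $c$ acts as follows. If the hidden state $x$ is outside $N(F)$, it outputs $x$ with probability $1/2$. In all other cases it outputs a position $c'\in\cC$, chosen uniformly among those with $c\to c'$ and $x\in W(c,c')$. Such a position exists by the definition of a refuge. The sensor is anchored because $N(F)\ne S$.

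\begin{proposition}\label{prop:II}
If $T$ has type II, there are an anchored family, a regular policy and an initial state for which $\mu_t$ does not converge weakly to any probability measure carried by $R$.
\end{proposition}
\begin{proof}
Let $\cC$ be a weak refuge. Say that $(F,\cQ)\in\cC$ \emph{fits} $z$ if every pair in $\cQ$ lies in $\supp z$. If some position fits $z$, let $f(z)$ be the least value of $z(S\setminus F)$ among such positions, and use the base sensor of the first minimiser in a fixed ordering. Otherwise put $f(z)=1$ and use the perfect sensor.

No position fits a certain state. So $R$ is the set of certain states, the restricted chain is a copy of $T$, and the policy is regular.

Suppose the base sensor of $(F,\cQ)$ is used at $z$, giving the posterior $z'$. If the output is $(F',\cQ')$, this position fits $z'$, and
\[f(z')\le z'(S\setminus F')=z'(S\setminus N(F)).\]
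If the output is a state, then $f(z')=1=z'(S\setminus N(F))$. Averaging gives
\[\E f(z')\le(zT)(S\setminus N(F))\le z(S\setminus F)=f(z).\]
Thus $f(Z_t)$ is a supermartingale. Starting from the uniform vector, we get $\mu_t(R)\le\E f(Z_t)\le1-1/n$ for all $t$. By Proposition \ref{prop:conv}(a), a subsequence converges in total variation, and its limit gives mass at least $1/n$ to the complement of $R$.
\end{proof}

Type III needs more work, since the failure must occur inside an irreducible class. Fix a refuge $\cC$. Enlarging $\cQ$ destroys no move out of $(F,\cQ)$. We may therefore assume that, together with $(F,\cQ)$, the refuge contains every position $(F,\widetilde\cQ)$ with $\widetilde\cQ\supseteq\cQ$. This preserves the forking property.

Let $K$ be the field generated by the entries of $T$, and choose a real $\theta>0$ transcendental over $K$. Call a triple $((F,\cQ),u,v)$ \textbf{admissible} if $(F,\cQ)\in\cC$, the vectors $u,v\in K^n$ are non-negative, $\supp u=F$, and
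\[(uT\wedge vT)(Q)\ne0\quad\text{for every $Q$ linked from a pair in $\cQ$.}\]
At least one such $Q$ exists, since the position has a move. In particular $uT,vT$ are linearly independent, and so are $u,v$. Let $\Omega$ be the set of states $[u+\theta v]$ arising from admissible triples.

\begin{lemma}\label{lem:omega}
The set $\Omega$ is nonempty and disjoint from $K^n$. Each $z\in\Omega$ determines $(u,v)$ up to a common scalar.
\end{lemma}
\begin{proof}
Take $(F,\cQ)\in\cC$. Let $u$ be the indicator of $F$ and $v=(1,\ldots,n)$. Then $u\wedge v$ is nonzero on every pair meeting $F$. By \eqref{eq:cb}, for each $Q$ linked from a pair in $\cQ$, the quantity $(uDT\wedge vDT)(Q)$ is a nonzero polynomial in the entries of a diagonal matrix $D$. Some positive rational $D$ therefore makes $((F,\cQ),uD,vD)$ admissible.

If $z=[u+\theta v]\in\Omega\cap K^n$, transcendence gives $u\wedge z=v\wedge z=0$, contradicting independence. If $[u+\theta v]=[u'+\theta v']$, comparing powers of $\theta$ gives
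\[u\wedge u'=0,\qquad v\wedge v'=0,\qquad u\wedge v'+v\wedge u'=0.\]
The first two equations give $u'=au$ and $v'=bv$, and the third gives $a=b$.
\end{proof}

All admissible positions for a given $z\in\Omega$ thus have the same set $F=F(z)$. Taking the union of their sets of pairs gives a largest admissible position $c(z)\in\cC$. We can also define
\[m(z)=\frac{\theta|v|}{|u|+\theta|v|}<1,\]
and we put $m=1$ at certain states. This is the posterior probability of the component $v$, which the choice of $\theta$ has made a function of $z$ alone.

Put $B=|\cC|n^3+1$ and $G=\{1/(B+2),\ldots,(B+1)/(B+2)\}$. For $c\in\cC$, $\beta\in G^n$ and rational $\eta\in(0,1]$, the sensor $(c,\beta,\eta)$ reports three things, independently given the hidden state $x$:
\begin{itemize}
\item the output of the base sensor of $c$;
\item a label, which is $x$ with probability $1-\eta$ and otherwise uniform on $S$;
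\item a coin showing heads with probability $\beta_x$.
\end{itemize}
These sensors are anchored, and there are finitely many for each $\eta$.

\begin{lemma}\label{lem:step}
For each $z\in\Omega$ and $\eta$, there is $\beta\in G^n$ such that the sensor $(c(z),\beta,\eta)$ produces a posterior $z'$ with the following properties.
\begin{enumerate}
\item[(a)] If the base output is a position $(F',\cQ')$, then $z'\in\Omega$ and $c(z')=(F',\widetilde\cQ)$ with $\widetilde\cQ\supseteq\cQ'$. Otherwise $z'$ is certain.
\item[(b)] $\E m(z')=m(z)$, and $m(z')<m(z)$ with positive probability.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $z=[u+\theta v]$ and $c=c(z)$. Consider a base output $c'=(F',\cQ')$, a label, and heads. The likelihood is $D=\operatorname{diag}(e_x\beta_x)$, where the $e_x$ are rational, do not depend on $\beta$, and are positive exactly on $W(c,c')$. The posterior is $[u'+\theta v']$, with $u'=uTD$ and $v'=vTD$, and $\supp u'=F'$. By \eqref{eq:cb},
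\[(u'T\wedge v'T)(Q')=\sum_Q(uT\wedge vT)(Q)\,e_Q\det T[Q,Q']\,\beta_Q.\]
Distinct pairs $Q$ give distinct monomials $\beta_Q$. If $Q'$ is linked from some $Q\in\cQ'$, the coefficient of $\beta_Q$ is nonzero, by admissibility and the definition of a move. So the right side is a nonzero polynomial of degree at most one in each variable. For tails, replace each $\beta_x$ by $1-\beta_x$.

Thus (a) holds provided that at most $|\cC|n^3$ such polynomials are nonzero at $\beta$. Add to them the nonzero linear form
\begin{equation}\label{eq:coin}
\sum_x\beta_x\bigg(\frac{(uT)_x}{|u|}-\frac{(vT)_x}{|v|}\bigg).
\end{equation}
Their product has degree at most $B$ in each variable. Since $G$ has $B+1$ elements, the product is nonzero at some $\beta\in G^n$.

An output with likelihood $D$ has probability $(|uTD|+\theta|vTD|)/(|u|+\theta|v|)$, and gives
\[m(z')=\frac{\theta|vTD|}{|uTD|+\theta|vTD|}.\]
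This formula also covers outputs naming a state, for which $uTD=0$. Summing over outputs gives $\E m(z')=m(z)$. If $m(z')$ were constant, we would have $|uTD|/|u|=|vTD|/|v|$ for every output, and \eqref{eq:coin} would vanish. This proves (b).
\end{proof}

Fix a small rational $\eta>0$. For each $z\in\Omega$, use Lemma \ref{lem:step} to choose a \textbf{sharp} sensor with this value of $\eta$, and a \textbf{blurred} sensor with the value $1$.

We next connect the certain states to a fixed point $z_*\in\Omega$. Let $k_x\ge0$ be least such that $\delta_xT^{k_x+1}$ is positive, and put
\[\Sigma=\{\delta_xT^k:x\in S,\ 0\le k\le k_x\}.\]
This finite set lies in $K^n$, so it is disjoint from $\Omega$. At $z\in\Sigma$ we use a sensor that outputs either the hidden state or a blank. If $zT$ has a zero entry, the blank has probability $1/2$ in every state, and leads to $zT\in\Sigma$. Otherwise it has probability $\kappa\,(z_*)_x/(zT)_x$ in state $x$, and leads to $z_*$. Here $\kappa>0$ is small enough that these probabilities are at most $1/2$. Outside $\Sigma\cup\Omega$ we use the perfect sensor.

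It remains to define the policy on $\Omega$. A \textbf{plan} is a finite set $E\subset\Omega$ in which each point is assigned its sharp sensor, its blurred sensor or the perfect sensor. Points of the last kind are \textbf{stops}. A point of $\Omega$ is \textbf{accessible} if it can be reached from $z_*$ by zero or more transitions, all made from points of $E$ that are not stops.

The plan is \textbf{open} if all its points are accessible, and some accessible $p\notin E$ satisfies $m(p)<m(z)$ for every $z\in E$. Its sharp or blurred \textbf{completion} is the policy using sensors of that kind throughout $\Omega\setminus E$.

\begin{lemma}\label{lem:plan}
Consider an open plan and an initial state in $\Sigma\cup\Omega$.
\begin{enumerate}
\item[(a)] Under either completion, every point is almost surely visited only finitely often.
\item[(b)] Under the sharp completion, $\limsup_t\bar H_t\le h(\eta)+\eta\log n$, provided $\eta\le1/2$.
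\item[(c)] If $\cC$ is forking, then under the blurred completion $\liminf_t\bar H_t\ge2h_T$, where $h_T>0$ depends only on $T$ and $\cC$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Until a stop or certain state is reached, $m(Z_t)$ is a bounded martingale during each stay in $\Omega$. At $p$, its value is below its minimum over $E$ and the certain states. By optional stopping, the chain started at $p$ avoids all these points forever with positive probability.

Every certain state leads to $p$, so certain states are visited only finitely often. The same follows for stops and points of $\Sigma$, which move to a certain state with probability at least $1/2$. The chain therefore has a final stay in $\Omega$, along which $m(Z_t)$ converges. If some $z$ were visited infinitely often, a fixed transition from $z$ that decreases $m$ would almost surely occur infinitely often, contradicting this convergence.

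(b) By (a), the probability that a sharp sensor is used at time $t$ tends to one. Its label is wrong with probability at most $\eta$, so Fano's inequality gives the bound.

(c) Let $\ell$ bound the lengths $k$ in the definition of forking. Let $\gamma$ be the least positive value of $T_{xx'}M_{x',y}$ over all sensors $M$ of the form $(c,\beta,1)$. Call $t$ a \emph{fork time} if such a sensor is used at time $t$, its base output is a position $(F',\cQ')$, and $F'\cap N(X_{t-1})$ has at least two elements.

At a fork time, the law of $X_t$ given $X_{t-1}$ and all outputs so far has two atoms of mass at least $\gamma$. Its entropy is then at least $-\log(1-\gamma)\ge\gamma$. Since conditioning reduces entropy,
\begin{equation}\label{eq:fork}
\E H(Z_t)\ge\gamma\,\P(t\text{ is a fork time}).
\end{equation}

Suppose $Z_{t-1}\in\Omega\setminus E$. If $X_t\notin N(F(Z_{t-1}))$, the hidden state is revealed with probability $1/2$, so by (a) this case occurs only finitely often. Otherwise $X_t\in F(Z_t)$. Hence, almost surely, $Z_t\in\Omega\setminus E$ and $X_t\in F(Z_t)$ for all large $t$.

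Whenever these two conditions hold, take the sequence provided by the forking property for $c(Z_t)$ and $X_t$. By Lemma \ref{lem:step}(a), each of its moves is available when its turn comes, unless $E$ has been visited. The hidden state and base output follow each step with conditional probability at least $\gamma$. So, given the whole past, the next $\ell$ steps contain a fork time or a visit to $E$ with probability at least $\gamma^\ell$.

Apply the strong law for bounded martingale differences to consecutive blocks of length $\ell$. Since $E$ is visited finitely often, fork times almost surely have lower density at least $\gamma^\ell/\ell$. Fatou's lemma and \eqref{eq:fork} give (c), with $2h_T=\gamma^{\ell+1}/\ell$.
\end{proof}

\begin{proposition}\label{prop:III}
If $T$ has type III, some anchored family and regular policy have no invariant probability measure. If $T$ has a forking refuge, then for any $\epsilon>0$ they can be chosen so that, in addition, for every $\mu_0$,
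\[\liminf_{t\to\infty}\bar H_t\le\epsilon,\qquad\limsup_{t\to\infty}\bar H_t\ge h_T.\]
\end{proposition}
\begin{proof}
Choose $\eta\le1/2$ with $h(\eta)+\eta\log n<\epsilon$. We construct open plans $E_1\subseteq E_2\subseteq\cdots$, each extending the assignments of the previous one. Start with $E_1=\emptyset$, which is open with $p=z_*$.

Given $E_j$, let $g_j$ be its sharp completion if $j$ is even, and its blurred completion if $j$ is odd. By Lemma \ref{lem:plan}, choose $t_j\ge j$ so that under $g_j$, from every state of the finite set $\Sigma\cup E_j$:
\begin{enumerate}
\item[(i)] the expected fraction of the times $1,\ldots,t_j$ spent in $\Sigma\cup E_j$ is at most $1/j$;
\item[(ii)] $\bar H_{t_j}\le\epsilon$ if $j$ is even, and $\bar H_{t_j}\ge h_T$ if $j$ is odd and $\cC$ is forking.
\end{enumerate}
Let $E'$ consist of the points of $\Omega$ reachable under $g_j$ from $\Sigma\cup E_j$ in at most $t_j$ steps, with sensors assigned by $g_j$. Let $\partial$ consist of the points of $\Omega\setminus E'$ reachable from $E'$ in one step. Both sets are finite, and $E'$ contains $E_j$ and the point $p$ witnessing that $E_j$ is open. All points of $E'\cup\partial$ are accessible for the plan $E'$, since $\Omega$ is entered only at $z_*$.

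Let $m_*$ be the minimum of $m$ on $E'\cup\partial$. It is not attained in $E'$: a stop has a larger value than $p$, and every other point has a successor with a smaller value. Form $E_{j+1}$ by adding to $E'$, as stops, all points of $\partial$ with $m>m_*$. Any minimiser shows that this plan is open.

Moreover, each $z\in E'$ leads to a certain state using only the assignments of $E_{j+1}$. Run the chain from $z$ until it reaches $\partial$, a stop or a certain state. This happens almost surely, by Lemma \ref{lem:plan}(a). The expected final value of $m$ is $m(z)>m_*$. With positive probability, the final point is therefore a certain state or a stop of $E_{j+1}$.

Define $g$ by these assignments on $E_\infty=\bigcup_jE_j$, and use the perfect sensor on $\Omega\setminus E_\infty$. This policy is constant off a countable set, hence Borel, and it uses finitely many anchored sensors. The set $\Sigma\cup E_\infty$ is closed under transitions and all its points are reachable from certain states, so it equals $R$. Every point of $R$ leads to a certain state. Also, $\delta_x$ moves to $\delta_{x'}$ with positive probability whenever $T_{xx'}>0$. Hence $g$ is regular.

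From $\Sigma\cup E_j$, the policies $g$ and $g_j$ give the same process up to time $t_j$. Thus (i) and (ii) hold under $g$, from any fixed state of $R$, for all large $j$.

Every state enters $R$ in one step, so an invariant probability measure $\mu$ would be carried by $R$. Averaging over the times $1,\ldots,t_j$ and using (i) with dominated convergence gives $\mu(\{z\})=0$ for every $z\in R$. This is impossible, as $R$ is countable.

Finally, the first step affects $\bar H_t$ by $O(1/t)$. The entropy bounds for every $\mu_0$ therefore follow from (ii) and Fatou's lemma, applied along even and odd $j$.
\end{proof}

Propositions \ref{prop:conv}, \ref{prop:II} and \ref{prop:III} together give the classification.

\begin{theorem}\label{thm:main}
Let $T$ be ergodic. Consider the assertion that, for every anchored family and regular policy, $\mu_t$ converges weakly to an invariant probability measure carried by $R$.
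\begin{enumerate}
\item[(a)] It holds for every $\mu_0$ if and only if $T$ has no weak refuge.
\item[(b)] It holds for every $\mu_0$ carried by $R$ if and only if $T$ has no refuge.
\end{enumerate}
In both cases the convergence is then geometric in total variation. If $T$ has a refuge, some anchored family and regular policy have no invariant probability measure. If $T$ has a forking refuge, they can be chosen so that $\bar H_t$ also diverges for every $\mu_0$.
\end{theorem}

\subsection{Special Cases}
The criterion can often be checked by hand.

\begin{proposition}\label{prop:row}
An ergodic matrix with a positive row has type I. This includes every ergodic matrix with fewer than $n$ zero entries, and every ergodic matrix on two states.
\end{proposition}
\begin{proof}
By irreducibility, every state belongs to the set $F$ of some position in any weak refuge. For a state with a positive row, this contradicts $N(F)\ne S$. A two-state chain without a positive row is deterministic, and so is not ergodic.
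\end{proof}

\begin{proposition}\label{prop:diag}
Every ergodic matrix with zero diagonal has type III. It has a forking refuge if, in addition, there are a state $x$ and a pair $F\subseteq N(x)$ with
\begin{equation}\label{eq:forkcond}
N\big(F\setminus N(F)\big)=N(F).
\end{equation}
\end{proposition}
\begin{proof}
Whenever $T_{ab}>0$, let $c(a,b)=(\{b\},\{\{a,b\}\})$. This is a position because $b\notin N(b)$. If $T_{bb'}>0$, the minor with rows $\{a,b\}$ and columns $\{b,b'\}$ is, up to sign,
\[T_{ab}T_{bb'}-T_{ab'}T_{bb}=T_{ab}T_{bb'}\ne0.\]
Also $\{b,b'\}\cap N(b)=\{b'\}$. Hence $c(a,b)\to c(b,b')$, and these positions form a refuge.

Under \eqref{eq:forkcond}, the set $F\setminus N(F)$ is nonempty, so $c_*=(F,\{\{x,b\}:b\in F\})$ is a position. The same calculation gives a move $c(a,x)\to c_*$ for every predecessor $a$ of $x$. For each $b'\in N(F)$, choose a predecessor $b\in F\setminus N(F)$. The calculation then gives a move $c_*\to c(b,b')$.

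Adding $c_*$ therefore gives another refuge. From any of its positions and any marked state, we can follow a path of $T$ of positive length to $x$, arriving at some $c(a,x)$, and then move to $c_*$. Since $F\subseteq N(x)$, this refuge is forking.
\end{proof}

\begin{example}
The ergodic matrix
\[T=\begin{bmatrix}0&1/2&1/2\\0&0&1\\1/2&1/2&0\end{bmatrix}\]
satisfies \eqref{eq:forkcond} with $x=3$ and $F=\{1,2\}$. So Ces\`aro convergence of the expected entropy can fail with three states. By Propositions \ref{prop:conv}(a) and \ref{prop:row}, it cannot fail with two.
\end{example}

\begin{proposition}
Let $T$ be a random walk, with arbitrary positive weights, on a connected non-bipartite simple graph. Then $T$ has type III. Moreover, $\bar H_t$ converges for every anchored family, regular policy and initial law if and only if the graph is complete.
\end{proposition}
\begin{proof}
The type follows from Proposition \ref{prop:diag}. If the graph is not complete, it has two non-adjacent vertices with a common neighbour. They form a pair $F$ disjoint from $N(F)$, so \eqref{eq:forkcond} holds and Theorem \ref{thm:main} gives divergence.

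Suppose the graph is complete, and fix an anchored family. There is $\kappa>0$ such that, from any $z$, the next information state is certain with probability at least $\kappa(1-\max_xz_x)$. On the event that the chain hits a positive recurrent certain state, the time averages of $H(Z_t)$ converge by the ergodic theorem.

On the complementary event, certain states are almost surely visited with density zero. The strong law for martingale differences then shows that the time averages of $1-\max_x(Z_t)_x$ tend to zero. So do those of $H(Z_t)$. Bounded convergence completes the proof.
\end{proof}

\begin{example}
A positive row is not necessary for type I. Take $N(1)=\{1,2\}$, $N(2)=\{3\}$ and $N(3)=\{1\}$. A weak refuge would contain a position with $1\in F$. This forces $2\notin F$ and $N(F)=\{1,2\}$. The move covering state $1$ must then lead to $(\{1\},\{\{1,3\}\})$. That position must in turn move to itself, which is impossible because $3\notin N(\{1,3\})$.
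\end{example}

\begin{example}\label{eg:six}
Type II occurs, and the zero pattern does not determine the type. Let $S_1=\{1,2,3\}$ and $S_2=\{4,5,6\}$. Suppose the only zeros of $T$ are $T_{x1}$ for $x\in S_1$ and $T_{x4}$ for $x\in S_2$. Every position has $F\subseteq S_1$ or $F\subseteq S_2$.

Take the four positions with $F$ equal to $S_1$, $S_2$, $\{2,3\}$ or $\{5,6\}$, each equipped with whichever of the pairs $\{2,3\}$ and $\{5,6\}$ it contains. They always form a weak refuge. If the four minors between these two pairs are nonzero, they form a forking refuge.

Suppose instead that the rows within each $S_j$ are equal. From $F\subseteq S_1$, a move covering state $2$ has $F'\subseteq S_1$, and all its pairs lie in $F'\cup\{1\}\subseteq S_1$. Nothing is linked from these pairs, so no further move exists. The same argument applies to $S_2$ and state $5$. There is thus no refuge, and $T$ has type II.
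\end{example}

\section{The Greedy Policy}\label{sec:greedy}
The policies of Proposition \ref{prop:III} were built in order to diverge. We now show that divergence also arises under the \textbf{greedy policy} of \cite{zhao}, which minimises the expected entropy after the next observation. Equivalently, it maximises the mutual information between the next hidden state and the next output. Entropies in this section are in bits.

\subsection{The Model}
Let $U_t=(k_t,a_t,b_t)$ be independent and uniform on the group $\Z_4\times\Z_2\times\Z_2$, and put
\[X_t=(k_{t-1},a_{t-1},k_t,a_t,b_t).\]
This chain has 128 states. It is ergodic because $T^2$ is positive.

There are 16 sensors $(s,i)$, with \textbf{centre} $s\in\Z_4$ and \textbf{mode} $i\in\{0,1,2,3\}$. Put $r=k_{t-1}-s$. If $r\ne0$, the sensor reveals $X_t$ with probability $\rho>0$, so it is anchored. When it does not reveal $X_t$, it outputs
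\[U_t-(r',\nu^a,\nu^b),\]
where the three noise variables are drawn independently according to the table. In the table, $i\pm1$ is taken cyclically in $\{1,2,3\}$.

\begin{center}\small
\begin{tabular}{|l|l|l|c|}
\hline
Case & Law of $r'$ & Law of $(\nu^a,\nu^b)$ & Entropy $e_{i,r}$\\
\hline
$i\ne0$, $r=0$ & $0$ & one fair bit & $1$\\
$i\ne0$, $r=i$ & $r$ with prob.\ $1/2$, else $0$ & one fair bit & $2$\\
$i\ne0$, $r=i+1$ & $r$ with prob.\ $3/4$, else $0$ & two fair bits & $2+h(1/4)$\\
$i\ne0$, $r=i-1$ & $r$ with prob.\ $1/4$, else $0$ & two fair bits & $2+h(1/4)$\\
$i=0$, $r=0$ & $(987,1,5,7)/1000$ & $(0,\mathrm{Bernoulli}(q))$ & $1$\\
$i=0$, $r\ne0$ & uniform & two fair bits & $4$\\
\hline
\end{tabular}
\end{center}

``One fair bit'' means that $\nu^a$ is fair and $\nu^b=0$ in mode 1, and the reverse in modes 2 and 3. We choose $q\in(0,1/2)$ to make the entropy in the fifth row exactly $1$. This is possible because $(987,1,5,7)/1000$ has entropy less than one bit.

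Reading $a_t$ and reading $b_t$ have the same immediate value, but only $a_t$ is still part of the hidden state at the next step. Mode 1 therefore has a delayed cost that the greedy policy does not see.

Say that an information state is \textbf{centred} at $s$ if the probabilities $\xi_r=\P(k_t=s+r)$ satisfy $\xi:=\xi_1+\xi_2+\xi_3\le0.013$. Every certain state is centred.

\begin{lemma}\label{lem:greedy}
For sufficiently small $\rho>0$, the greedy choice at a state centred at $s$ has centre $s$. If $\xi=0$, all four modes tie. If $\xi>0$, the greedy modes are those $i\in\{1,2,3\}$ that maximise $\xi_i$.
\end{lemma}
\begin{proof}
At $\rho=0$, the output is uniform on 16 values, and the mutual information is $4$ minus the expected noise entropy. It is at least $3-3\xi>2.9$ for centre $s$, and at most $2+\xi<2.1$ for any other centre. By uniform continuity of mutual information, centre $s$ remains strictly better for all small $\rho$, uniformly over centred states.

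The four sensors with centre $s$ have the same output law. Indeed, their revealing probabilities agree, and the remaining outputs are uniform. The greedy policy therefore minimises the entropy of the output given the hidden state. Up to a term independent of $i$, this is $(1-\rho)\sum_{r\ne0}\xi_re_{i,r}$. The sum equals $4\xi$ for $i=0$, and $(2+h(1/4))\xi-h(1/4)\xi_i$ otherwise.
\end{proof}

\subsection{Limiting Entropy}
\begin{theorem}\label{thm:greedy}
In this model, with $\rho$ as in Lemma \ref{lem:greedy} and ties resolved in favour of mode 0, the greedy policy is regular. For every initial law carried by $R$,
\[\liminf_{t\to\infty}\bar H_t\le1.2,\qquad\limsup_{t\to\infty}\bar H_t\ge1.4.\]
\end{theorem}
\begin{proof}
Start from a certain state, and follow the process until the first revelation. The first mode is $i_1=0$. The resulting state is centred at the first coordinate of the output, with $(\xi_1,\xi_2,\xi_3)=(1,5,7)/1000$.

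After a later step in mode $i\ne0$ without a revelation, the first output coordinate is again the new centre. Bayes' rule gives
\begin{equation}\label{eq:xi}
(\xi_{i-1}',\xi_i',\xi_{i+1}')=\frac{1-\rho}{1-\rho\xi}\Big(\tfrac14\xi_{i-1},\tfrac12\xi_i,\tfrac34\xi_{i+1}\Big).
\end{equation}
So $0<\xi'\le\frac34\xi$, and Lemma \ref{lem:greedy} continues to apply. The ratios among $\xi_1,\xi_2,\xi_3$ change only by powers of $2$ and $3$. They start at $1:5:7$, so no tie occurs. The modes therefore form a deterministic sequence $i_1,i_2,\ldots$.

Call a maximal run of one nonzero mode a \emph{phase}. In a phase of mode $i$, each step multiplies $\xi_{i+1}/\xi_i$ by $3/2$ and $\xi_{i-1}/\xi_i$ by $1/2$. The phase is thus finite, and is followed by one of mode $i+1$. If it lasts $\ell$ steps, then $\xi_{i-1}/\xi_{i+1}<2^{-\ell}$ at its end. The length $\ell'$ of the next phase satisfies $(3/2)^{\ell'}>2^\ell$, so $\ell'>1.7\,\ell$.

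Let $f_t$ be the fraction of $i_1,\ldots,i_t$ equal to $1$. Evaluating at the ends of phases of modes 1 and 3 respectively gives
\begin{equation}\label{eq:freq}
\limsup_tf_t\ge1-\frac1{1.7}>0.4,\qquad
\liminf_tf_t\le\frac1{1+1.7+1.7^2}<0.2.
\end{equation}

Next we compute the entropy. The offset $r$ used at a step is the variable $r'$ drawn at the previous step. Up to the first revelation, the noise variables and the decision to reveal thus form a process independent of $U_1,U_2,\ldots$. Given no revelation by time $t$, the outputs are consequently uniform and independent of the noise. For $t\ge2$, the posterior $Z_t$ is then a translate of the law of
\[(r'_{t-1},\nu^a_{t-1},r'_t,\nu^a_t,\nu^b_t)\]
conditioned on no revelation. By \eqref{eq:xi}, the conditional probability that $r'_{t-2}=0$ tends to one. On that event, for $t\ge3$, the last two steps use the first row of the table. Hence
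\begin{equation}\label{eq:ent}
H(Z_t)=1+\mathbf 1_{\{i_{t-1}=1\}}+o(1),
\end{equation}
with a deterministic error term.

From a certain state, the probability of any further revelation is at most $0.013\,\rho\sum_{j\ge0}(3/4)^j<1$. From any state of $R$, there are therefore almost surely only finitely many revelations. After that, $H(Z_t)$ follows \eqref{eq:ent} up to a finite shift of time. Such a shift changes time averages by $o(1)$. Bounded convergence gives $\bar H_t-(1+f_t)\to0$, and \eqref{eq:freq} gives the stated bounds.

It remains to check regularity. Since $\xi>0$ after the first step, every point of $R$ leads to a revelation. From a certain state, the first revelation can occur at any time $t\ge2$. This event is independent of $(U_{t-1},U_t)$, so any of the 128 states can be the one revealed. The restricted chain is therefore irreducible and aperiodic.
\end{proof}

\section{Conclusion and Future Work}
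Positivity in Zhao's convergence theorem can be weakened to the absence of a weak refuge, and no weaker condition on the transition matrix alone will do. For initial states reachable from certainty, the exact condition is the absence of a refuge. Neither Ces\`aro averaging nor greedy selection restores convergence of the expected entropy for all ergodic matrices.

Three questions are not settled here.
\begin{itemize}
\item Which type III matrices allow $\bar H_t$ to diverge? A forking refuge is sufficient, and complete graphs show that a refuge alone is not.
\item How does the classification change with only two sensors, or with policies defined by finitely many linear inequalities? Our general construction uses many sensors and a policy defined in infinitely many stages.
\item Can greedy divergence persist under all small perturbations of the nonzero parameters? Our example relies on exact equalities between noise entropies.
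\end{itemize}

\end{document}
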